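# In High Dimension, Limited-Memory Low-Rank Regression Needs Samples Linear in the Condition Number, Even with Many Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known stochastic methods for rank-constrained least squares use a number of samples proportional to the condition number $\kappa$. One might hope that momentum reduces this factor to $\sqrt\kappa$, as it does without the rank constraint. We show that in high dimension it cannot, unless the product of passes and memory is nearly cubic.

Consider a rank-$r$ matrix of size $d\times d$, a Gaussian design, noise level $\sigma>0$ and target prediction error $\epsilon\le1/2$. Put $\vartheta=\kappa r(1+\sigma^2/\epsilon)\log(d\kappa(1+1/\sigma))$, and assume $d\ge\vartheta^C$ for an absolute constant $C$. We prove that an algorithm making $p$ sequential passes with $s$ bits of memory needs either $\Omega(\kappa rd(1+\sigma^2/\epsilon))$ samples or $ps>d^3/\vartheta^C$. The bound uses no complexity conjecture and restricts neither the running time nor the rank of the output.

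The sample bound is attained in one pass up to logarithms, whereas storing the data reduces the dependence on $\kappa$ to a logarithm. As a consequence, a mini-batch method with $w$-bit arithmetic needs either a number of gradient evaluations linear in $\kappa$ or more than $d/(w\vartheta^C)$ iterations.

## 1 Introduction

We study the rank-constrained finite-sum problem

$$\min_{x\in\mathbb R^{d\times d}} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=(y_i-\langle a_i,x\rangle)^2,\qquad\text{s.t. } \operatorname{rank}(x)\le k. \tag{1}$$

The $a_i$ are Gaussian with a covariance of condition number at most $\kappa$, and the $y_i$ are noisy measurements of a matrix $x^*$ of rank at most $r\le k$.

Zhou, Yuan and Feng [1] proposed to judge methods for such problems by two costs: the number of sample gradients (IFO complexity) and the number of hard thresholding operations. They asked whether momentum improves the dependence of these costs on $\kappa$. We show that in high dimension a mini-batch method with few thresholdings has IFO complexity at least linear in $\kappa$.

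**Stochastic thresholding methods.** Gradient hard thresholding [2] and its stochastic versions [3, 1] keep only a few $d\times d$ matrices. For quadratic losses, [1] states IFO bounds of $O(\kappa/\epsilon)$ without momentum and $O(\sqrt\kappa/\epsilon)$ with it. These bounds suppress a factor that depends on the gradient variance and the curvature, so they do not settle whether samples are actually saved.

For Gaussian regression, multistage mirror descent [4] needs a number of samples linear in $\kappa$. Its accelerated successor [5] reduces the number of iterations. If the column space of $x^*$ were known, accelerated SGD [6] would reduce the samples as well.

**Existing lower bounds.** For sparse regression, hardness caused by ill-conditioning is known under a complexity assumption [7], and for low-degree and statistical query algorithms [8, 9]. The latter works use a negatively spiked covariance, and our instance is a low-rank version of that model.

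Unconditional memory bounds are known for sparse regression with memory below the dimension [10], for unstructured regression [11, 12, 13], and for certain sparse classifiers in one pass [14]. Closest in spirit are the memory–sample trade-offs for tensor PCA, non-Gaussian component analysis and planted structures [15, 16, 17]. As far as we know, none of these determines the dependence on $\kappa$ in low-rank regression.

Table 1: Samples for prediction error $\epsilon$, with $\rho=1+\sigma^2/\epsilon$. The notation $\tilde O$ hides logarithms.

| Method | Samples | Resources |
|---|---|---|
| Exact solution of (1) with $k=r$ (Proposition 2) | $\tilde O(rd\rho)$ | stores $\tilde O(rd^3\rho)$ numbers |
| Accelerated SGD, column space known [6] | $\tilde O(rd(\sqrt\kappa+\rho))$ | one pass, $O(rd)$ numbers |
| Mirror descent with thresholding [4] (Proposition 1) | $\tilde O(\kappa rd\rho)$ | one pass, $\tilde O(d^2)$ bits |
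| **Every algorithm, if $d\ge\vartheta^C$ (Theorem 1)** | $\Omega(\kappa rd\rho)$ | passes $\times$ bits $\le d^3/\vartheta^C$ |

**Overview of our approach.** We plant $x^*$ along a random low-rank direction $U$ of small variance. The data are split into blocks, each too small to identify $U$. The proof then has three steps.

1. We reveal the correlation between labels and design. With $o(\kappa rd\rho)$ samples, the posterior of $U$ still has strong concentration of measure.
2. We show that a short transcript about a block says little more than the values of that block on a low-dimensional subspace. This is a Gaussian, subspace version of the density-restoring partitions of [18, 19]. Related subspace structure appears in Raz's work on parities [20].
3. We show that information cannot build up from block to block. A subspace carrying a fraction $\alpha$ of the energy of $U$ appears to yield information $\alpha$ per sample, which would allow exponential growth. For a low-rank $U$ this first-order term cancels.

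The cancellation in the third step is the main new ingredient, and it holds however the blocks interact.

**Highlight of results and contribution.**

*On sample complexity.* In the range of Theorem 1, the limited-memory sample complexity is $\tilde\Theta(\kappa rd\rho)$. It exceeds the statistical requirement by the whole factor $\kappa$, up to logarithms.

*On passes and memory.* An algorithm with $\tilde O(d^2)$ bits needs nearly $d/\vartheta^C$ passes to improve on this.

*On IFO and hard thresholding complexity.* In the same range, no choice of momentum, step size, mini-batch schedule or thresholding rule gives a mini-batch method both few iterations and an IFO complexity sublinear in $\kappa$.

## 2 Preliminaries

We identify $\mathbb R^{d\times d}$ with $\mathbb R^D$, where $D=d^2$ and $d\ge3$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_*$ is the nuclear norm. We write $\|x\|_\Sigma^2=\langle x,\Sigma x\rangle$, and $U\otimes U$ for the operator $x\mapsto\langle U,x\rangle U$. Hard thresholding $\Phi_r$ returns a best rank-$r$ approximation.

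**Assumption 1** (Gaussian low-rank regression). *The samples are i.i.d., with $a\sim N(0,\Sigma)$ and $y=\langle a,x^*\rangle+\sigma\xi$, where $\xi\sim N(0,1)$ is independent of $a$. The unknown $\Sigma$ and $x^*$ satisfy $\kappa^{-1}I\preceq\Sigma\preceq I$, $\operatorname{rank}(x^*)\le r$ and $\|x^*\|_\Sigma\le1$.*

The population loss is thus strongly convex and smooth, with condition number at most $\kappa$. An output $\hat x$ is *$\epsilon$-accurate* if its excess risk $\|\hat x-x^*\|_\Sigma^2$ is at most $\epsilon$. Throughout, $\sigma>0$, $0<\epsilon\le1/2$, and

$$n_*=\kappa rd\Big(1+\frac{\sigma^2}{\epsilon}\Big),\qquad \vartheta=\frac{n_*}{d}\log\big(d\kappa(1+1/\sigma)\big).$$

**Definition 1** ($(p,s)$-algorithm). *The algorithm reads the samples $p$ times in storage order and carries a state of $s\ge1$ bits. Each new state is an arbitrary Borel function of the old state, the current sample, the position, a random seed, and the states at the ends of all earlier passes. The output is any matrix determined by the seed and the $p$ end-of-pass states.*

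**Definition 2** ($w$-bit mini-batch method). *In each iteration the method adaptively selects a list of indices and query points, with repetitions allowed. It observes the sum of the corresponding component gradients, each rounded and added in fixed-point arithmetic modulo $2^w$ per entry. Computation and memory between iterations are unrestricted. Its IFO complexity is the total length of the lists.*

Full-gradient hard thresholding and the methods HSG-HT and AHSG-HT of [1], run in such arithmetic, are of this form. They perform one hard thresholding per iteration.

## 3 Lower Bounds

### 3.1 Sample Complexity Analysis

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Suppose that*

$$d\ge\vartheta^C,\qquad n\le c\,n_*,\qquad ps\le d^3/\vartheta^C.$$

*Then for every $(p,s)$-algorithm on $n$ samples there is an instance satisfying Assumption 1 on which the output is $\epsilon$-accurate with probability at most $\exp(-d/\vartheta^C)$.*

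The proof is in Appendix B.1. It shows more: the algorithm cannot even achieve $\|\hat x-x^*\|^2\le\|x^*\|^2/2$, except with the stated probability.

The condition $d\ge\vartheta^C$ holds for fixed $\kappa,r,\sigma,\epsilon$ and all large $d$. It also lets $\kappa$, $r$ and $\sigma^2/\epsilon$ grow as small powers of $d$. Since $1/\sigma$ enters only through a logarithm, the bound $\Omega(\kappa rd)$ persists for nearly noiseless measurements.

### 3.2 IFO and Hard Thresholding Complexity

**Corollary 1.** *Let $d\ge\vartheta^C$ and let $n$ be arbitrary. Suppose a $w$-bit mini-batch method is $\epsilon$-accurate with probability at least $1/2$ on every instance satisfying Assumption 1. Then in the worst case it makes more than $cn_*$ IFO calls or more than $d/(w\vartheta^C)$ iterations.*

For example, fix the other parameters and let $d$ grow, with $w$ polylogarithmic in $d$. A method with $O(\sqrt\kappa\log(1/\epsilon))$ iterations then makes $\Omega(\kappa rd(1+\sigma^2/\epsilon))$ IFO calls.

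This does not formally contradict [1, Corollary 2], which has the suppressed factor mentioned above and assumes uniformly bounded gradient noise. It shows that a $\sqrt\kappa$ saving in the total count is unavailable for Gaussian least squares.

The obstruction also applies to the finite sum (1) itself.

**Corollary 2.** *There is an absolute $c'>0$ such that the following holds under the conditions of Theorem 1, with $n=\lfloor cn_*\rfloor$ and $r\le k\le c'\kappa r/\log(d\kappa)$. On some instance, the probability that a given $(p,s)$-algorithm returns $\hat x$ with $\operatorname{rank}(\hat x)\le k$ and $f(\hat x)\le f(x^*)+\epsilon/8$ is less than $1/2$.*

Both corollaries are proved in Appendix B.2.

## 4 Matching Upper Bounds

The next two results are known in substance. The first is the scheme of [4], and the second is a standard covering argument. Appendix C proves them in our normalization.

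**Proposition 1.** *Under Assumption 1, a one-pass algorithm with $O(d^2\log^2(d\kappa(1+\sigma)/\epsilon))$ bits is $\epsilon$-accurate with probability at least $4/5$. It uses $O(\log(1/\epsilon))$ hard thresholdings and*

$$O\big(\kappa rd\log d\,(\log(1/\epsilon)+\sigma^2/\epsilon)\big)$$

*samples.*

**Proposition 2.** *Under Assumption 1, let $k\ge r$ and $n\ge C'kd\log(d\kappa)(1+\sigma^2/\epsilon)$ for a large absolute constant $C'$. With probability at least $9/10$, every $x$ with $\operatorname{rank}(x)\le k$ and $f(x)\le f(x^*)+\epsilon/8$ is $\epsilon$-accurate.*

By Proposition 1, the sample bound of Theorem 1 is tight up to logarithms. By Proposition 2, the factor $\kappa$ is not statistical. It shrinks to $\log\kappa$ for an algorithm that stores $O(\vartheta d^3)$ numbers and solves (1) exactly.

## 5 Conclusions

In high-dimensional Gaussian low-rank regression, the sample complexity is linear in the condition number until passes times memory approaches the size of the data set. Momentum may reduce the number of thresholdings, but in this regime it cannot improve the dependence of the sample count on $\kappa$.

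The result has three limits. The exponent $C$ is large and has not been optimized. Methods that take very many single-sample steps with random re-access to old samples are not covered. Finally, the cancellation uses the bilinear structure of low-rank matrices, so we make no claim for sparsity constraints.

## A Auxiliary Lemmas

**Parameters.** Take $c=10^{-6}$ and set

$$K=\kappa\Big(1+\frac{\sigma^2}{2\epsilon}\Big),\quad \tau^2=\frac1\kappa-\frac1K,\quad \beta=1-\tau^2,\quad b=\Big\lfloor\frac d{\vartheta^2}\Big\rfloor,\quad T=\Big\lceil\frac{cn_*}{b+1}\Big\rceil.$$

Then $0<\tau<1$ and $\log(1/\tau)\le\vartheta$. Also set

$$\eta=\vartheta^{-C_1},\qquad\theta=\eta^8d,\qquad q=\eta^4d^2.$$

We write $u\lesssim v$ if $u\le\vartheta^{C_0}v$ for an absolute $C_0$ that does not depend on $C_1$ or $C$. We choose $C_1$ large first, and then $C$ much larger.

Since $\vartheta\ge\log d$, the condition $d\ge\vartheta^C$ makes $\vartheta$ and $\theta$ larger than any prescribed constant. In particular $r<d$, $T\le\vartheta^3$ and $T(b+1)\le2cn_*$. Constants and factors of $r$, $T$, $d/b$ and $\log d$ are absorbed by $\lesssim$.

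**Priors.** For $z=(X,V)$ and $\delta=(\delta_1,\delta_2)$ in $(\mathbb R^{d\times r})^2$, define

$$U(z)=XV^\top/\sqrt r,\qquad J(z,\delta)=(\delta_1V^\top+X\delta_2^\top)/\sqrt r.$$

Then

$$U(z+\delta)=U(z)+J(z,\delta)+U(\delta),\qquad\|J(z,\delta)\|_*\le\|z\|\|\delta\|,\qquad\|U(\delta)\|_*\le\|\delta\|^2. \tag{2}$$

Let $\mathcal Z$ be the set of pairs in which $X$ and $V$ each have orthonormal columns, and let $\pi_0$ be uniform on $\mathcal Z$. On $\mathcal Z$, the map $U$ has unit norm and is $\sqrt2$-Lipschitz.

A distribution $\pi$ on $\mathcal Z$ is *regular* if $\mathbb Ez=0$ and

$$\pi(g-\mathbb Eg\ge t)\le e^{-dt^2/16}\ \text{ for 1-Lipschitz } g,\qquad \operatorname{Var}g\le\frac8d\,\mathbb E\|\nabla g\|^2\ \text{ for smooth } g. \tag{3}$$

For such $\pi$ we have $C_z:=\mathbb Ezz^\top\preceq(8/d)I$. By Cauchy–Schwarz, $\|\mathbb EU\|_{\rm op}\le8\sqrt r/d$, so $\|\mathbb EU\|\lesssim d^{-1/2}$.

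**Lemma 1.** *If $Y\in\mathbb R^{d\times d}$ satisfies $\|Y\|_{\rm op}\le d\sqrt r/40$, then $\pi\propto e^{\langle Y,U(z)\rangle}\pi_0$ is regular.*

For the remaining lemmas, fix a regular $\pi$.

**Blocks.** A block is a matrix $A\in\mathbb R^{b\times D}$. Let $Q$ be the standard Gaussian law on blocks. For a unit $U$, a block with i.i.d. rows $N(0,I-\beta\,U\otimes U)$ has density

$$L_U(A)=\tau^{-b}\exp\big(-\beta\|AU\|^2/(2\tau^2)\big)\le\tau^{-b}\le e^{d/\vartheta} \tag{4}$$

with respect to $Q$.

For a linear map $R$ on $\mathbb R^D$, let $\|R\|_\diamond=\max_{\|x\|_*\le1}\|Rx\|$. The maximum is attained at a rank-one unit matrix. Let $\mathcal N$ consist of the linear maps

$$N_\delta:\ v\mapsto\sqrt{d/8}\;J(C_z^{1/2}v,\delta)\quad(\|\delta\|=1),\qquad N_i:\ v\mapsto e_iv^\top\quad(1\le i\le d).$$

Each has at most $2dr$ columns and sends the Euclidean unit ball into the nuclear unit ball. Moreover, for unit $\delta$,

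$$m_R(\delta)^2:=\mathbb E_\pi\|RJ(z,\delta)\|^2=(8/d)\|RN_\delta\|^2. \tag{5}$$

The first expression defines a seminorm $m_R$ on all $\delta$.

**Lemma 2** (Typical blocks). *There is a bounded Borel set of "typical" blocks, of $Q$-measure at least $1-e^{-2d}$, on which $\|A\|_\diamond\lesssim\sqrt d$ and*

$$\big|\|AN\|-\sqrt b\,\|N\|\big|\lesssim\sqrt d\qquad\text{for all }N\in\mathcal N.$$

**Lemma 3** (Decomposition). *Every Borel set of typical blocks can be partitioned into finitely many pieces of positive measure and a remainder of $Q$-measure at most $2e^{-\theta q}$. Each piece $G$ has an orthogonal projector $P$ of rank at most $q$ and a matrix $\hat A\in\mathbb R^{b\times D}$ with the following properties.*

*(i) For every unit $U$, with $\alpha=\|PU\|^2$,*

$$\ell_G(U):=\mathbb E_Q[L_U\mid G]\le4e^\theta(1-\beta\alpha)^{-b/2}\exp\big(-\beta\|\hat AU\|^2/2\big).$$

*(ii) $\|\hat A\|_\diamond\lesssim\sqrt d$, and $\big|\|\hat AN\|^2-b\|PN\|^2\big|\lesssim\eta^4d^2$ for all $N\in\mathcal N$.*

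**Lemma 4** (Uniform first-order behavior). *Let $R$ be a matrix with $D$ columns and at most $D$ rows. Suppose $\|R\|_\diamond\lesssim\sqrt d$, $\|R\|_{\rm op}\lesssim\eta d$ and $\|R\|^2\lesssim\eta^4d^3$. Then*

$$\mathbb E_\pi\|RU(z)\|+\mathbb E_\pi\sup_{\|\delta\|\le1}\big|\|RJ(z,\delta)\|-m_R(\delta)\big|\lesssim\eta\sqrt d.$$

**Lemma 5** (Barrier). *For every piece $G$ of Lemma 3, with $U=U(z)$ and $\alpha=\|PU\|^2$,*

$$\mathbb E_\pi\big[\ell_G^{2T}\,\mathbf 1\{\alpha\le\eta\}\big]\le e^{\eta d/1000},\qquad\mathbb E_\pi\big[\ell_G^2\,\mathbf 1\{\alpha>\eta\}\big]\le e^{-\eta d/300}.$$

The lemmas are proved in Appendix D.

## B Proofs for Section 3

### B.1 Proof of Theorem 1

**The instance.** Draw $z\sim\pi_0$ and put

$$U=U(z),\qquad\Sigma=I-(1-1/\kappa)\,U\otimes U,\qquad x^*=\sqrt{2\kappa\epsilon}\,U.$$

Assumption 1 holds because $\|x^*\|_\Sigma^2=2\epsilon\le1$. An $\epsilon$-accurate output satisfies $\|\hat x-x^*\|^2\le\kappa\epsilon=\|x^*\|^2/2$, and hence

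$$\hat x\ne0\quad\text{and}\quad\langle\hat x/\|\hat x\|,U\rangle^2\ge1/2. \tag{6}$$

It suffices to bound the probability of (6), averaged over $z$, for each fixed seed. By adding samples that are ignored, we may assume $n=T(b+1)\in[cn_*,2cn_*]$.

**Step 1: removing the labels.** The normalized labels $\bar y_i=y_i/\sqrt{2\epsilon+\sigma^2}$ are standard Gaussian and independent of $z$. Given $z$ and the labels, the $a_i$ are independent with law $N(\bar y_iU/\sqrt K,\ I-\beta\,U\otimes U)$.

Split the samples into $T$ consecutive groups of size $b+1$. Let $\bar y^{(t)}$ be the label vector of group $t$. Multiply the design matrix of this group by an orthogonal matrix, chosen as a function of $\bar y^{(t)}$, whose first row is $\bar y^{(t)}/\|\bar y^{(t)}\|$. The first row of the product is

$$h_t\sim N(\mu_tU,\ I-\beta\,U\otimes U),\qquad\mu_t=\|\bar y^{(t)}\|/\sqrt K.$$

The other rows form a block $A_t$ with density $L_U$. All the $h_t$ and $A_t$ are independent given $z$ and the labels.

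The density of $h_t$ is at most $\tau^{-1}$ times that of $N(\mu_tU,I)$. We may therefore assume $h_t\sim N(\mu_tU,I)$, at the cost of multiplying the final probability by $\tau^{-T}\le e^{\vartheta^4}$.

The posterior of $z$ given the labels and all the $h_t$ is then $\pi\propto e^{\langle Y,U\rangle}\pi_0$, where

$$Y=\sum_t\mu_th_t=\lambda^2U+\lambda W,\qquad\lambda^2=\|\bar y\|^2/K,$$

and $W$ is a standard Gaussian $d\times d$ matrix. Except with probability $e^{-\Omega(d)}$, we have $\|\bar y\|^2\le2n$ and $\|W\|_{\rm op}\le3\sqrt d$. In that case $\lambda^2\le8crd$, and

$$\|Y\|_{\rm op}/\sqrt r\le(8c+3\sqrt{8c})\,d\le d/40.$$

So $\pi$ is regular by Lemma 1. Fix such labels and such $h_t$. From now on $z\sim\pi$, and given $z$ the blocks are independent with density $L_U$.

**Step 2: decomposing the transcript.** Regard block $t$ as a player who announces the state of the algorithm each time it leaves group $t$. This is a deterministic protocol with $pT$ messages and $S=pTs$ bits. For large $C$ we have $S\le\theta q/2$.

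The inputs consistent with a partial transcript form a product $E_1\times\dots\times E_T$. Here $E_t$ is the set of blocks for which player $t$ would have sent its recorded messages. It changes only when player $t$ speaks.

After each message, apply Lemma 3 to the typical blocks in the speaker's new set. Let $\alpha_t=\|PU\|^2$, where $P$ is the projector of the current piece containing $A_t$. A player who has not yet spoken has the whole space as its only piece, with $P=0$ and $\ell_G=1$.

By (4) and Lemma 2, some block is atypical with probability at most $Te^{-d}$. By (4) and a union bound over transcripts, some block ever lies in a remainder with probability at most

$$pT\cdot2^S\cdot e^d\cdot2e^{-\theta q}\le e^{-d}.$$

Outside these two events, every $\alpha_t$ is defined at all times.

**Step 3: no player crosses the barrier.** Initially all $\alpha_t$ are zero. Suppose that message $i$, sent by player $t$, is the first after which one of them exceeds $\eta$. Then $\alpha_t>\eta$, and $\alpha_{t'}\le\eta$ for all $t'\ne t$. The probability of this is at most

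$$\sum_{G_1\times\dots\times G_T}\ \Big(\prod_{t'}Q(G_{t'})\Big)\ \mathbb E_\pi\Big[\ell_{G_t}\mathbf 1\{\alpha_t>\eta\}\prod_{t'\ne t}\ell_{G_{t'}}\mathbf 1\{\alpha_{t'}\le\eta\}\Big]. \tag{7}$$

The sum runs over all transcripts of $i$ messages and all choices of pieces. These product sets are disjoint, so the weights $\prod_{t'}Q(G_{t'})$ sum to at most one.

Apply Hölder's inequality with exponent $2$ for player $t$ and exponent $2T$ for every other player. By Lemma 5, each expectation in (7) is at most

$$e^{-\eta d/600}\,e^{\eta d/2000}\le e^{-\eta d/1000}.$$

Hence the barrier is ever crossed with probability at most $pTe^{-\eta d/1000}$.

**Step 4: the output.** The final transcript determines $\hat x$. For a fixed $\hat x\neq0$, the function $\langle\hat x/\|\hat x\|,U(z)\rangle$ is $\sqrt2$-Lipschitz, and its mean has absolute value at most $\|\mathbb EU\|\le1/5$. By (3), the event (6) has $\pi$-measure at most $2e^{-d/128}$.

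Sum over the final products of pieces as in (7), now giving exponent $2$ to the indicator of (6). The probability that (6) holds while all $\alpha_t\le\eta$ is at most $e^{\eta d/2000}\sqrt2\,e^{-d/256}$.

Adding all the contributions and using $pT\le d^3$, the success probability is at most

$$e^{\vartheta^4}\big(e^{-\Omega(d)}+d^3e^{-\eta d/1000}\big)\le\exp(-d/\vartheta^C)$$

for large $C$. ∎

### B.2 Proofs of Corollaries 1 and 2

For Corollary 1, suppose that neither bound is exceeded. Assign the $j$-th of $\lfloor cn_*\rfloor$ i.i.d. samples to the $j$-th distinct index that the method requests. This does not change the law of the run. The assignment is determined by the seed and the earlier gradient sums.

Addition modulo $2^w$ does not depend on order, so each iteration is one pass with $s=wd^2$. Theorem 1 then bounds the success probability on some instance by $1/e<1/2$, a contradiction.

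For Corollary 2, a small $c'$ makes Proposition 2 applicable. On the instance given by Theorem 1, the probability in question is at most $1/e+1/10<1/2$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 1

Let $\omega=2\lceil\log d\rceil$ and $\Psi(v)=\frac12\|v\|_\omega^2$, where $\|\cdot\|_\omega$ is the Schatten norm. By [21],

$$\Psi(v+g)\le\Psi(v)+\langle\nabla\Psi(v),g\rangle+\tfrac\omega2\|g\|_\omega^2.$$

By duality, $\Psi(v)\ge\langle v,h\rangle-\frac12\|h\|_*^2$ for all $h$. Since $\omega$ is even, $\nabla\Psi$ is computed by matrix products.

Run stages with targets $\Delta=\frac12,\frac14,\dots$, stopping after the first target at most $\epsilon/10$. A stage starts from a center $\bar x$ of rank at most $r$ with $\mathbb E\|\bar x-x^*\|^2\le8\kappa\Delta$. The first center is $0$. Starting from $v_0=0$, iterate

$$x_i=\bar x+\nabla\Psi(v_i),\qquad v_{i+1}=v_i-\gamma g_i.$$

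Here $g_i$ is $(\langle a,x_i\rangle-y)a$ for a fresh sample, rounded without bias to a grid of spacing $\sqrt\epsilon/d$.

Put $e_i=\mathbb E\|x_i-x^*\|_\Sigma^2$. Then $\mathbb E\langle g_i,x_i-x^*\rangle=e_i$. Since $\mathbb E\|a\|_\omega^4=O(d^2)$, Cauchy–Schwarz gives $\mathbb E\|g_i\|_\omega^2\le B(e_i+\sigma^2+\Delta)$ with $B=O(d)$.

Sum the smoothness inequality over $N$ steps and take $h=x^*-\bar x$, for which $\|h\|_*^2\le2r\|h\|^2$. The average $\bar e$ of the $e_i$ satisfies

$$\bar e\le\frac{8\kappa r\Delta}{\gamma N}+\frac{\gamma\omega B}2(\bar e+\sigma^2+\Delta).$$

The choices $\gamma=\Delta/(2\omega B(\Delta+\sigma^2))$ and $N=\lceil16\kappa r/\gamma\rceil$ give $\bar e\le\Delta$.

Stop at a uniformly random iterate $x$ and take $\Phi_r(x)$ as the next center. The invariant is preserved, because $\|\Phi_r(x)-x^*\|^2\le4\|x-x^*\|^2\le4\kappa\|x-x^*\|_\Sigma^2$. The last stage outputs $x$, which is $\epsilon$-accurate with probability at least $9/10$. Summing $N$ over the stages gives the sample bound.

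The state consists of one sum of rounded gradients per stage. In grid units these are integer matrices of expected norm polynomial in $d\kappa(1+\sigma)/\epsilon$. By Markov's inequality, the stated memory overflows with probability at most $1/10$. ∎

### C.2 Proof of Proposition 2

Write the design matrix as $W\Sigma^{1/2}$, with $W$ standard Gaussian of size $n\times D$. Let $\mathcal C$ be the set of vectors $\Sigma^{1/2}h/\|h\|_\Sigma$ with $h\ne0$ of rank at most $2k$.

The unit matrices of rank at most $2k$ have a $t$-net of size $(9/t)^{2k(2d+1)}$ [22, Lemma 3.1]. Their map onto $\mathcal C$ is $2\sqrt\kappa$-Lipschitz. So $\mathcal C$ has a $1/(100d)$-net of log-size $M=O(kd\log(d\kappa))$.

Take a union bound over the net, and extend to $\mathcal C$ using the high-probability bounds $\|W\|_{\rm op}\le2(\sqrt n+d)$ and $\|W^\top\xi\|=O(d\sqrt n)$. With probability at least $9/10$, every $v\in\mathcal C$ satisfies $\|Wv\|^2\ge n/4$ and $|\langle\xi,Wv\rangle|=O(\sqrt{nM})$.

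With $u=\|x-x^*\|_\Sigma$ and $C'$ large, this gives

$$f(x)-f(x^*)\ge u^2/4-u\sqrt\epsilon/8.$$

The right side exceeds $\epsilon/8$ whenever $u^2>\epsilon$. ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

We use the Bakry–Émery theorem [23]. Suppose that $\mathrm{Ric}-\nabla^2\phi\succeq\varrho I$ with $\varrho>0$ on a compact connected manifold. Then the law proportional to $e^\phi$ satisfies $\operatorname{Var}g\le\varrho^{-1}\mathbb E\|\nabla g\|^2$, and 1-Lipschitz functions exceed their mean by $t$ with probability at most $e^{-\varrho t^2/2}$.

Realize $z$ as the first $r$ columns of $(O,O')\in SO(d)^2$. This map is 1-Lipschitz for the Frobenius metric, in which $\mathrm{Ric}=\frac{d-2}4I$ [24]. Let $I_r$ project onto the first $r$ coordinates. Along a unit-speed geodesic $(Oe^{tH},O'e^{tH'})$, the second derivative of $U$ at $t=0$ is

$$O\,(H^2I_r-2HI_rH'+I_rH'^2)\,O'^\top/\sqrt r.$$

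Its nuclear norm is at most $(\|H\|+\|H'\|)^2/\sqrt r\le2/\sqrt r$. Thus $\phi=\langle Y,U\rangle$ has Hessian at most $d/20$, and $\varrho=d/8$ is admissible. This proves (3).

Finally, $\pi$ is invariant under $z\mapsto-z$, so $\mathbb Ez=0$. ∎

### D.2 Proof of Lemma 2

The norm $\|A\|_\diamond$ is the maximum of a Gaussian trilinear form over three unit spheres of dimension at most $d$. A union bound over nets of constant mesh gives $\|A\|_\diamond=O(\sqrt d)$, except with probability $e^{-3d}$. On this event $\|A\|\le d\|A\|_\diamond=O(d^{3/2})$.

For fixed $N\in\mathcal N$, the function $\|AN\|$ is 1-Lipschitz in $A$ and has second moment $b\|N\|^2$. By Gaussian concentration, it differs from $\sqrt b\|N\|$ by more than $t+1$ with probability at most $2e^{-t^2/2}$.

Take $t$ to be a large constant times $\sqrt{rd\log d}$. Apply a union bound to the $N_i$ and to the $N_\delta$ with $\delta$ in a $d^{-3}$-net of the sphere. Since $N_\delta$ is linear in $\delta$, passing from the net to the sphere adds an error of $O(1)$. ∎

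### D.3 Proof of Lemma 3

Let $g_0(v)=\tau^{-b}\exp(-\beta\|v\|^2/(2\tau^2))$, so that $L_U(A)=g_0(AU)$. Typical blocks are bounded. We can therefore fix $\zeta\in(0,1]$ such that $g_0(AU)\le2g_0(v)$ whenever $A$ is typical, $\|U\|=1$ and $\|v-AU\|\le\zeta$. Partition each space $\mathbb R^{b\times j}$ into grid cells of side $\zeta/\sqrt{bD}$.

**Construction.** Let $E$ be the part of the set not yet assigned, and suppose $Q(E)>2e^{-\theta q}$. Consider all $j\ge0$, all $F\in\mathbb R^{D\times j}$ with orthonormal columns, and all cells $\mathsf c\subset\mathbb R^{b\times j}$. Choose a triple for which

$$e^{-\theta j}\,Q(E\mid AF\in\mathsf c)$$

is at least half of its supremum. The choice $j=0$ has value $Q(E)$, so the chosen value exceeds $e^{-\theta q}$. In particular $j<q$.

Remove the piece $G=E\cap\{AF\in\mathsf c\}$. Set $P=FF^\top$ and $\hat A=A_0F^\top$, where $A_0$ is any point of $\mathsf c$.

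The chosen cell meets a fixed bounded set, so its Gaussian measure is bounded below. Hence so is $Q(G)$, and the process stops after finitely many steps.

**Comparison with a Gaussian.** Let $N$ have $l$ columns and $\|N\|_{\rm op}\le1$. Let $F'$ be an orthonormal basis of the range of $P^\perp N$. Compare the chosen triple with the frame $[F,F']$ and a product cell $\mathsf c\times\mathsf c'$. Since $AF$ and $AF'$ are independent under $Q$, Bayes' rule gives

$$Q(AF'\in\mathsf c'\mid G)\le2e^{\theta l}\,Q(AF'\in\mathsf c').$$

Let $\tilde A=\hat A+WP^\perp$, where $W\sim Q$. If $A\in G$ and $AF'$ and $WF'$ lie in the same cell, then $\|AN-\tilde AN\|\le\zeta$. Summing over cells, we obtain

$$\mathbb E_Q[g(AN)\mid G]\le2e^{\theta l}\,\mathbb E\,\tilde g(\tilde AN) \tag{8}$$

for all Borel $g,\tilde g\ge0$ such that $g(AN)\le\tilde g(v)$ whenever $A\in G$ and $\|v-AN\|\le\zeta$.

**Part (i).** Apply (8) with $N=U$, $g=g_0$ and $\tilde g=2g_0$. We have $\tilde AU\sim N(\hat AU,(1-\alpha)I_b)$, and a Gaussian integral gives

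$$\mathbb E\,g_0(\tilde AU)=(1-\beta\alpha)^{-b/2}\exp\Big(-\frac{\beta\|\hat AU\|^2}{2(1-\beta\alpha)}\Big).$$

This implies (i).

**Part (ii).** The function $\|\tilde AN\|$ is 1-Lipschitz in $W$ and has second moment

$$\psi^2=\|\hat AN\|^2+b\|P^\perp N\|^2.$$

Put $t=2\sqrt{\theta l}$. Apply (8) with $g$ the indicator of $|\|v\|-\psi|>t+2$ and $\tilde g$ the indicator of $|\|v\|-\psi|>t+1$. The right side is at most $4e^{-\theta l}<1$. Hence some $A\in G$, which is necessarily typical, satisfies

$$\big|\|AN\|-\psi\big|\le4\sqrt{\theta l}.$$

First let $N$ be a single column representing a rank-one unit matrix. Then $\|\hat AN\|\le\psi\lesssim\sqrt d$, so $\|\hat A\|_\diamond\lesssim\sqrt d$.

Next let $N\in\mathcal N$. Lemma 2 gives $|\psi-\sqrt b\|N\||\lesssim\sqrt{\theta d}=\eta^4d$, and $\sqrt b\|N\|\lesssim d$. Therefore $|\psi^2-b\|N\|^2|\lesssim\eta^4d^2$. Since $\psi^2-b\|N\|^2=\|\hat AN\|^2-b\|PN\|^2$, part (ii) follows. ∎

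### D.4 Proof of Lemma 4

Write the linear map $\delta\mapsto RJ(z,\delta)$ as $Z(z)=\sum_jz_jZ_j$. As its two arguments range over the standard basis, the nonzero values of $J$ are the matrices $e_ie_{i'}^\top/\sqrt r$, each taken $2r$ times. Hence $\sum_jZ_jZ_j^\top=2RR^\top$.

Let $M=(8/d)\sum_jZ_j^\top Z_j$. Then

$$\mathbb EZ^\top Z\preceq M,\qquad\operatorname{tr}M=16\|R\|^2/d\lesssim\eta^4d^2.$$

**The first term.** The derivative of $RU(z)$ is $Z(z)$. Applying the variance bound in (3) to each coordinate gives

$$\mathbb E\|RU\|^2\le\|R\|_{\rm op}^2\|\mathbb EU\|^2+(8/d)\operatorname{tr}M\lesssim\eta^2d.$$

**The second term.** Let $\mathcal E$ be spanned by the eigenvectors of $M$ with eigenvalue above $\eta^2d$. Then $\dim\mathcal E\lesssim\eta^2d$.

For fixed $\|\delta\|\le1$, the function $z\mapsto\|Z(z)\delta\|$ is $\|R\|_\diamond$-Lipschitz by (2). By (3), it is sub-Gaussian with parameter $\lesssim1$, and its mean differs from $m_R(\delta)$ by $\lesssim1$.

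A $(1/d)$-net of the unit ball of $\mathcal E$ has log-size $\lesssim\eta^2d$. The discretization error is negligible, because $\|Z(z)\|_{\rm op}\lesssim\sqrt d$ on $\mathcal Z$. Thus

$$\mathbb E\sup_{\delta\in\mathcal E,\ \|\delta\|\le1}\big|\|Z\delta\|-m_R(\delta)\big|\lesssim\eta\sqrt d.$$

On $\mathcal E^\perp$ we have $m_R(\delta)\le\eta\sqrt d\,\|\delta\|$. To bound $Z$ there, we use two standard results.

- For $d_1\times d_2$ matrices $B_j$ and independent standard Gaussians $\gamma_j$, we have $\mathbb E\|\sum\gamma_jB_j\|_{\rm op}\le\sqrt{2v\log(d_1+d_2)}$. Here $v$ is the larger of $\|\sum B_jB_j^\top\|_{\rm op}$ and $\|\sum B_j^\top B_j\|_{\rm op}$ [25, Theorem 4.1.1].
- Suppose a centered vector has sub-Gaussian marginals with parameter $\varsigma$ in every unit direction. By Talagrand's comparison inequality, the expectation of any seminorm of it is at most an absolute constant times the expectation under $N(0,\varsigma^2I)$ [26, Section 8.6].

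By (3), the second result applies to $z$ with $\varsigma^2=8/d$. For the resulting Gaussian series restricted to $\mathcal E^\perp$,

$$v\le\max\{16\|R\|_{\rm op}^2/d,\ \eta^2d\}\lesssim\eta^2d.$$

Hence $\mathbb E\|Z|_{\mathcal E^\perp}\|_{\rm op}\lesssim\eta\sqrt d$.

Both $\|Z\delta\|$ and $m_R(\delta)$ are seminorms in $\delta$. Splitting $\delta$ along $\mathcal E\oplus\mathcal E^\perp$ completes the proof. ∎

### D.5 Proof of Lemma 5

**Two maps to compare.** Sum Lemma 3(ii) over $N_1,\dots,N_d$. Since $b\|P\|^2\le bq$, this gives $\|\hat A\|^2\lesssim\eta^4d^3$.

Let $R_1=\sqrt b\,P$. Let $R_2$ be $\hat A$ with its $\lceil\eta^2d\rceil$ largest singular values set to zero. Then $\|R_2x\|\le\|\hat Ax\|$ for all $x$, and $\|R_2\|_{\rm op}\lesssim\eta d$. Both maps satisfy the hypotheses of Lemma 4.

The matrix $(\hat A-R_2)N_\delta$ has rank at most $\lceil\eta^2d\rceil$ and operator norm at most $\|\hat A\|_\diamond$. Hence $\|\hat AN_\delta\|^2-\|R_2N_\delta\|^2\lesssim\eta^2d^2$. Together with Lemma 3(ii) and (5), this yields

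$$|m_{R_1}(\delta)-m_{R_2}(\delta)|\lesssim\eta\sqrt d\qquad\text{for }\|\delta\|\le1. \tag{9}$$

**The cancellation.** By Markov's inequality there is a set $\mathcal G\subset\mathcal Z$ with $\pi(\mathcal G)\ge1/2$ on which the two random quantities of Lemma 4 are $\lesssim\eta\sqrt d$, for both $R_1$ and $R_2$.

Call $z'\in\mathcal Z$ *near* if $z'=z+\delta$ with $z\in\mathcal G$ and $\|\delta\|\le8\sqrt{T\eta}$. This radius is at most $1$. By (3), the distance to $\mathcal G$ has mean at most $4/\sqrt d$. By (3) again, the points that are not near have measure at most $e^{-T\eta d}$.

For a near point, expand $U=U(z')$ by (2). The three terms behave as follows.

- The constant term satisfies $\|R_iU(z)\|\lesssim\eta\sqrt d$ for $i=1,2$.
- The quadratic term satisfies $\|R_iU(\delta)\|\le\|R_i\|_\diamond\|\delta\|^2\lesssim\eta\sqrt d$.
- The norms $\|R_1J(z,\delta)\|$ and $\|R_2J(z,\delta)\|$ differ by $\lesssim\eta\sqrt d$, by (9) and the definition of $\mathcal G$.

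Therefore $\big|\|R_1U\|-\|R_2U\|\big|\lesssim\eta\sqrt d$. If also $\alpha\le\eta$, then $\|R_1U\|\le\sqrt{\eta d}$, and

$$\big(b\alpha-\|\hat AU\|^2\big)_+\le2\|R_1U\|\big(\|R_1U\|-\|R_2U\|\big)_+\lesssim\eta^{3/2}d. \tag{10}$$

**The first bound.** For $0\le t\le1/2$ we have $-\log(1-t)\le t+t^2$. So for $\alpha\le\eta$, Lemma 3(i) gives

$$2\log\ell_G\le2\log4+2\theta+b\eta^2+\big(b\alpha-\|\hat AU\|^2\big)_+.$$

The first three terms are $\lesssim\eta^{3/2}d$. At near points the last term is too, by (10). At the other points the last term is at most $\eta d$. It then contributes a factor at most $e^{T\eta d}$ to $\ell_G^{2T}$, which is offset by their measure. Hence

$$\mathbb E_\pi\big[\ell_G^{2T}\mathbf 1\{\alpha\le\eta\}\big]\le\exp\big(\vartheta^{C_0}\eta^{3/2}d\big)$$

for an absolute $C_0$. Choosing $C_1$ so that $\vartheta^{C_0}\sqrt\eta\le1/1000$ proves the first bound.

**The second bound.** Lemma 4 for $R_1$ gives $\mathbb E\|PU\|\lesssim\eta$. For large $C_1$, this mean is at most $\sqrt\eta/2$. Since $\|PU(z)\|$ is $\sqrt2$-Lipschitz, (3) gives

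$$\pi(\alpha\ge t)\le e^{-dt/128}\qquad\text{for }t\ge\eta.$$

By convexity, $-\log(1-\beta\alpha)\le\alpha\log(1/\tau^2)$. Lemma 3(i) and (4) then give $\ell_G^2\le16e^{2\theta}e^{2d\alpha/\vartheta}\le16e^{2\theta}e^{d\alpha/256}$. Integrating the tail bound,

$$\mathbb E_\pi\big[\ell_G^2\mathbf 1\{\alpha>\eta\}\big]\le32e^{2\theta}e^{-\eta d/256}\le e^{-\eta d/300}.\qquad∎$$
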